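# THE CENTER-LIPSCHITZ CONDITION SUFFICES FOR CUBIC TERMS IN THE GENERALIZED NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $0\in F(x)+T(x)$ in a Hilbert space, where $T$ is maximal monotone and the symmetric part of $F'(x_0)$ is positive and invertible. If $F$ is a polynomial map of degree at most three, we prove that Kantorovich's criterion remains valid, with its optimal constant $1/2$, when the Lipschitz constant is replaced by the center-Lipschitz constant $L_0$ on the ball of radius $1/L_0$. The same replacement can be made for a cubic summand of a general map whose remainder satisfies Wang's $L$-average condition. The replacement fails for a polynomial of degree at most $49$. For degree $d\ge4$, we show that the largest possible ratio of the two constants is $1+(d-2)^2$, in every dimension.

**Keywords.** Generalized Newton method; Center-Lipschitz condition; Polynomial map; Markov inequality; Semi-local convergence.

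**2020 Mathematics Subject Classification.** 49M15, 65J15, 47H05, 41A17.

## 1. Introduction

Let $H$ be a real Hilbert space, $F:H\to H$ a Fréchet differentiable map and $T:H\rightrightarrows H$ a maximal monotone operator. We consider the generalized equation
$$0\in F(x^*)+T(x^*)\tag{1.1}$$
and the generalized Newton method of Josephy [8],
$$0\in F(x_n)+F'(x_n)(x_{n+1}-x_n)+T(x_{n+1}),\qquad n=0,1,2,\dots.\tag{1.2}$$

Semi-local theorems for (1.2) restrict a bound $\beta\ge\|x_1-x_0\|$; see [5, 6, 12, 13, 14]. Zhang, Wang and Guu [16], following Wang [15], assume a Lipschitz condition on $F'$ with an average $L_1$ and require
$$\beta\le\int_0^{R_1}L_1(u)\,u\,du,\qquad\text{where }\int_0^{R_1}L_1(u)\,du=1.\tag{1.3}$$
Argyros, George and Erappa [1] sharpen the error bounds under (1.3). They use a smaller center average $L_0$, which compares $F'(x)$ only with $F'(x_0)$. For constant averages they also record the criterion
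$$\tfrac18\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big)\beta\le\tfrac12\tag{1.4}$$
from [2], where $L$ is a Lipschitz constant.

In this analysis $L_0$ controls the inverse of the linearization, while the Taylor remainder is still estimated by the Lipschitz condition. If $L>L_0$, then (1.4) is more restrictive than
$$L_0\beta\le\tfrac12,\tag{1.5}$$
which already guarantees that a solution exists (cf. [15]). There are convergence theorems that use the center condition alone [7], but the constants known to us are below $1/5$.

For quadratic maps $L=L_0$. This suggests a question: *for a polynomial map of given degree, how far apart can $L$ and $L_0$ be, and does the gap matter for Newton's method?* Assuming that the symmetric part of $F'(x_0)$ is positive and invertible, we prove the following.

- In degree $d\ge4$, the best bound is $L\le(1+(d-2)^2)L_0$, for constants and for averages. In degree three the largest ratio lies between $2$ and $\sqrt{32/7}$ (Theorem 3.3).
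- In degree three the gap does not matter. With $L_0$ taken on the ball of radius $2\beta$, condition (1.5) implies convergence for every $T$ (Corollary 3.8).
- More generally, let $F=P+\Psi$, where $P$ is cubic with center constant $L_0$ on the ball of radius $1/L_0$, and $\Psi$ has Lipschitz average $L$. Then (1.3) may be used with $L_0+L$, although this function need not be a Lipschitz average for $F$ (Theorem 3.7). The resulting bound on $\beta$ is optimal.
- Condition (1.5) does not exclude cycles in degree $49$ (Proposition 3.9). We do not decide the degrees $4,\dots,48$.

For $H=\mathbb R$ and constant averages, the first bound is Rahman's inequality [10]. We pass to Hilbert space by Kellogg's splitting of a gradient into radial and tangential parts [9]. The main new ingredient is Lemma 3.5, a remainder estimate for cubic maps.

Section 2 collects the tools. Section 3 contains the results and their proofs.

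## 2. Preliminaries

We write $U(x,r)$ and $\overline U(x,r)$ for the open and closed balls. A polynomial map of degree at most $d$ is a sum of maps $x\mapsto B_j(x,\dots,x)$, $0\le j\le d$, with $B_j$ bounded and $j$-linear. For a bounded linear operator $B$, put $\widehat B=\frac12(B+B^*)$.

Throughout, $T$ is maximal monotone, $\widehat{F'(x_0)}$ is positive and invertible, and
$$\mu:=\big\|\widehat{F'(x_0)}^{-1}\big\|^{-1}.$$

**Lemma 2.1.** *For each $z\in H$, the inclusion*
$$z\in F(x_0)+F'(x_0)(y-x_0)+T(y)$$
*has exactly one solution $y=J(z)$. The map $J$ is Lipschitz with constant $1/\mu$.*

*Proof.* We have $\langle F'(x_0)x,x\rangle\ge\mu\|x\|^2$. So the right-hand side minus $\mu y$ is the sum of $T$ and a continuous monotone affine map. It is therefore maximal monotone [3, Corollary 25.5]. By Minty's theorem [3, Theorem 21.1], its resolvents are everywhere defined, and they are nonexpansive. □

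The next lemma is the Bernstein–Szegő inequality [4, Theorem 5.1.3].

**Lemma 2.2.** *A real trigonometric polynomial $p$ of degree at most $n$ with $|p|\le1$ satisfies $p'(\theta)^2\le n^2(1-p(\theta)^2)$.*

Below, $A:H\to H$ is bounded and linear, $Q:H\times H\to H$ is bounded, bilinear and symmetric, and $Q(z):=Q(z,z)$.

**Lemma 2.3.** *Suppose that $G(z)=Az+Q(z)$ satisfies $\|G\|\le1$ on the unit sphere. Then, for $\|z\|=1$ and $|\sigma|\le1$,*
$$\|Az+\sigma Q(z)\|\le1,\qquad \|Az\|^2+\|Q(z)\|^2\le1.\tag{2.1}$$
*In particular, $\|G(x)\|\le\|x\|$ on the unit ball.*

*Proof.* Evaluation at $\pm z$ gives $\|Az\pm Q(z)\|\le1$. Now use convexity and the parallelogram law. □

## 3. Semi-local convergence

We use the conditions of [1, 15, 16]. In both definitions, $\Psi:H\to H$ is differentiable, and the average is non-negative, non-decreasing and integrable on $[0,R]$.

**Definition 3.1.** $\Psi'$ satisfies the *center condition with $L_0$-average* on $U(x_0,R)$ if
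$$\|\Psi'(x)-\Psi'(x_0)\|\le\mu\int_0^{\|x-x_0\|}L_0(u)\,du\qquad\text{for }x\in U(x_0,R).$$

**Definition 3.2.** $\Psi'$ satisfies the *inscribed sphere condition with $L$-average* on $U(x_0,R)$ if
$$\|\Psi'(y)-\Psi'(x)\|\le\mu\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du$$
whenever $\|x-x_0\|+\|y-x\|<R$.

For polynomial maps, the first condition implies the second. Put
$$c_3=\sqrt{32/7},\qquad c_d=1+(d-2)^2\quad(d\ge4).$$

**Theorem 3.3.** *Let $P$ be a polynomial map of degree at most $d$, where $d\ge3$. Suppose that $P'$ satisfies the center condition with $L_0$-average on $U(x_0,R)$. Then it satisfies the inscribed sphere condition there with*
$$L(u)=\frac{c_d}{u}\int_0^uL_0(s)\,ds\le c_dL_0(u).$$
*For no $d\ge3$ can $c_d$ be replaced by a number smaller than $1+(d-2)^2$.*

*Proof.* Let $m=d-2$ and $M=1+m^2$. Let $g$ be a real polynomial on $H$ of degree at most $m+1$ with $|g(z)|\le\|z\|$ on $\overline U(0,1)$. We first show that
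$$\|\nabla g(z)\|\le c_d\qquad\text{for }\|z\|=1.\tag{3.1}$$

The polynomial $q(s)=g(sz)/s$ has degree at most $m$, and $|q|\le1$ on $[-1,1]$. Lagrange interpolation at the nodes $\xi_j=\cos(j\pi/m)$ gives
$$q'(1)=\sum_{j=0}^m\lambda_jq(\xi_j),\qquad(-1)^j\lambda_j>0,\qquad\lambda_0=\sum_{j=1}^m\frac1{1-\xi_j}\ge\frac m2.$$
Applying this formula to the Chebyshev polynomial $C_m$ shows that $\sum|\lambda_j|=m^2$. Put $y=1-|q(1)|\in[0,1]$. The radial component of $\nabla g(z)$ then satisfies
$$|q(1)+q'(1)|\le(1+\lambda_0)|q(1)|+m^2-\lambda_0\le M-\Big(1+\frac m2\Big)y.$$
By Lemma 2.2, applied on the great circles through $z$, the tangential component has squared norm at most $(m+1)^2(2y-y^2)$.

If $m\ge2$, then $4\le(m+1)^2\le2M$, and so
$$\|\nabla g(z)\|^2\le(M-2y)^2+(m+1)^2(2y-y^2)\le M^2.$$
If $m=1$, then
$$\|\nabla g(z)\|^2\le(2-\tfrac32y)^2+4(2y-y^2)=4+2y-\tfrac74y^2\le\tfrac{32}7.$$
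This proves (3.1).

Now fix $0<u<R$ and put $\omega=\mu\int_0^uL_0$. If $\omega=0$, then $P'$ is constant. Otherwise, for unit vectors $v,w$, let
$$g(z)=\omega^{-1}\big\langle(P'(x_0+uz)-P'(x_0))v,w\big\rangle.$$
Since $L_0$ is non-decreasing, $|g(z)|\le\|z\|$ on the unit ball. Hence (3.1) gives $\|P''(x)\|\le\mu L(u)$ for $\|x-x_0\|=u$. The function $L$ is non-decreasing, so integration along segments gives the inscribed sphere condition.

For the last assertion take $H=\mathbb R$, $x_0=0$, $R=\mu=1$ and $P'(x)=1+xC_m(x)$. Then $L_0=1$ and $P''(1)=1+m^2$. Adding identity coordinates gives the example in every dimension. □

From now on $L_0>0$ is a constant. Let $L$ be non-negative, non-decreasing and integrable on $[0,R_0]$, and assume that
$$\Lambda:=L_0+L\quad\text{satisfies}\quad\int_0^{R_0}\Lambda(u)\,du=1.\tag{3.2}$$
For $0\le r\le R_0$ define
$$h(r)=\int_r^{R_0}\Lambda(u)(u-r)\,du,\qquad D(r)=-h'(r)=1-\int_0^r\Lambda(u)\,du,\qquad b=h(0).$$
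Thus $h$ is Wang's majorizing function [15] for the critical value $\beta=b$. Its Taylor remainder is
$$e(r,t):=h(r+t)-h(r)+tD(r)=\int_0^t\Lambda(r+s)(t-s)\,ds.$$

**Lemma 3.4.** *Let $0\le r<R_0$.*

(a) *$D(r)^2\ge2\Lambda(r)h(r)\ge2L_0h(r)$.*

(b) *If $t>0$ and $tD(r)\le h(r)$, then $r+t<R_0$ and*
$$e(r,t)\le\min\{h(r+t),\ tD(r)/4\}.$$

*Proof.* For (a), note that $D(r)^2=2\int_r^{R_0}\Lambda D\ge2\Lambda(r)\int_r^{R_0}D=2\Lambda(r)h(r)$.

For (b), $D$ is strictly decreasing, so $h(r)<(R_0-r)D(r)$. Hence $r+t<R_0$. The bound $e:=e(r,t)\le h(r+t)$ follows from the definition of $e$. Since $\Lambda$ is non-decreasing,
$$e\le\frac t2\int_r^{r+t}\Lambda\le\frac{t^2}2\Lambda(r+t).$$
By (a), $D(r+t)^2\ge2\Lambda(r+t)e\ge(2e/t)^2$. Therefore
$$D(r)=D(r+t)+\int_r^{r+t}\Lambda\ge\frac{4e}{t}.\qquad\square$$

**Lemma 3.5.** *Let $G$ be as in Lemma 2.3, and let $u,v$ be unit vectors. Let $0\le r<1$, $\delta=1-r$ and $0<t\le\min\{\delta/2,1/4\}$. Put*
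$$E=\frac{1-\|Au+rQ(u)\|^2}{\delta}\ge0,\qquad S=1-\langle u,v\rangle^2,\qquad\kappa=\frac1{2(r+t)}.$$
*Then*
$$\Big\|\int_0^t\big[G(ru+sv)-G(ru)\big]\,ds\Big\|\le\frac{t^2}2\,(1+rE+\kappa rS)^2.\tag{3.3}$$

*Proof.* The integral equals $\frac{t^2}2V$, where
$$V=rX+\delta\Big(Av+\frac{2t}{3\delta}Q(v)\Big),\qquad X=Av+2Q(u,v).$$
By (2.1), $\|V\|\le r\|X\|+\delta$. With $\Sigma=E+\kappa S$, it is therefore enough to prove
$$\|X\|\le1+2\Sigma+r\Sigma^2.\tag{3.4}$$

Put $a=Au$, $q=Q(u)$, $\eta=1-\|a\|^2$ and $\varepsilon=1-\|a+q\|^2$. By (2.1), $\varepsilon\ge0$ and $\|q\|^2\le\eta$. Expanding the squares gives
$$E=\eta+r\|q\|^2+\frac{r\varepsilon}\delta,\qquad\|a+2q\|^2=1+\eta+2\|q\|^2-2\varepsilon.\tag{3.5}$$
If $S>0$, write $v=\langle u,v\rangle u+\sqrt S\,\nu$ with a unit vector $\nu\perp u$, and put $w=A\nu+2Q(u,\nu)$. If $S=0$, put $w=0$. In both cases
$$X=\langle u,v\rangle(a+2q)+\sqrt S\,w.$$

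We claim that
$$|\langle a+q,w\rangle|\le2\sqrt\varepsilon,\qquad\|w\|^2\le\tfrac{11}5(1+5\eta).\tag{3.6}$$
We may assume $S>0$. The first inequality is trivial if $a+q=0$. Otherwise it follows from Lemma 2.2 at $\theta=0$, applied to
$$p(\theta)=\big\langle G(u\cos\theta+\nu\sin\theta),\,a+q\big\rangle/\|a+q\|.$$
For the second, average the second inequality of (2.1) over the two points $z=\sqrt{5/6}\,u\pm\sqrt{1/6}\,\nu$. After dropping a non-negative term, we get
$$\tfrac56\|a\|^2+\tfrac16\|A\nu\|^2+\tfrac5{36}\|2Q(u,\nu)\|^2\le1.$$
Equivalently, $\|A\nu\|^2+\frac56\|2Q(u,\nu)\|^2\le1+5\eta$. The Cauchy–Schwarz inequality now gives $\|w\|^2\le(1+\frac65)(1+5\eta)$, which proves (3.6).

Let $C=1-S$. By (3.5) and (3.6),
$$\|X\|^2\le C\big(1+\eta+2\|q\|^2-2\varepsilon\big)+4\sqrt{CS\varepsilon}+2\sqrt{CS}\,\|q\|\|w\|+S\|w\|^2.$$
We estimate the mixed terms by
$$4\sqrt{CS\varepsilon}\le\Big(2+\frac{4r}\delta\Big)C\varepsilon+\frac{2\delta S}{1+r},\qquad 2\sqrt{CS}\,\|q\|\|w\|\le(1+4r)C\|q\|^2+\frac{S\|w\|^2}{1+4r}.$$
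The coefficient of $C$ becomes $1+\eta+(3+4r)\|q\|^2+4r\varepsilon/\delta$. This is at most $1+4E$, because $\|q\|^2\le\eta$. Using (3.6) and $\eta\le E$, we obtain
$$\|X\|^2\le1+4E+\alpha_1S+\alpha_2SE,$$
where
$$\alpha_1=\frac4{1+r}-\frac45+\frac{11}{5(1+4r)},\qquad\alpha_2=7+\frac{11}{1+4r}.$$

The restrictions on $t$ give $\kappa\ge1/(1+r)$ and $\kappa\ge2/(1+4r)$. If $r\ge\frac12$, then $\alpha_1\le4/(1+r)$. If $r\le\frac12$, then $\alpha_1\le8/(1+4r)$, since this inequality is equivalent to $16r^2-31r+13\ge0$. Thus $\alpha_1\le4\kappa$ in both cases. Also,
$$\alpha_2\le7(1+r)\kappa+\tfrac{11}2\kappa\le4(4+2r)\kappa.$$
Since $4\kappa SE\le\Sigma^2$, we conclude that
$$\|X\|^2\le1+4\Sigma+(4+2r)\Sigma^2\le(1+2\Sigma+r\Sigma^2)^2.$$
This is (3.4). □

**Remark 3.6.** If $G$ were $1$-Lipschitz, the left-hand side of (3.3) would be at most $t^2/2$. The lemma permits a larger remainder in only two situations. If $E>0$, the center bound is not attained at $ru$, and this shortens the Newton step. If $S>0$, the step is not radial, and its endpoint stays closer to the center. The next proof shows that these two effects compensate for the excess.

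We now state the main result.

**Theorem 3.7.** *Let $L_0$, $L$ and $R_0$ satisfy (3.2). Let $F=P+\Psi$, where $P$ is a polynomial map of degree at most three. Suppose that*

(i) *$\|P'(x)-P'(x_0)\|\le\mu L_0\|x-x_0\|$ on $U(x_0,1/L_0)$;*

(ii) *$\Psi'$ satisfies the inscribed sphere condition with $L$-average on $U(x_0,R_0)$;*

(iii) *$\displaystyle\|x_1-x_0\|\le\beta\le b=\int_0^{R_0}\big(L_0+L(u)\big)u\,du$.*

*Then (1.2) defines a unique sequence $\{x_n\}$. It remains in $U(x_0,R_0)$ and converges to a point $x^*$, which is the only solution of (1.1) in $\overline U(x_0,R_0)$. Moreover, $\|x^*-x_0\|\le h^{-1}(b-\beta)$ and*
$$\|x_n-x^*\|\le\sqrt{2\beta/L_0}\,\big(\tfrac34\big)^{n-1},\qquad n\ge1.\tag{3.7}$$
*If $\beta<b$, the convergence is Q-quadratic.*

*Proof.* Replace $F$ by $x\mapsto(L_0/\mu)F(x_0+x/L_0)$, and treat $P$, $\Psi$ and $T$ in the same way. This multiplies lengths by $L_0$ and replaces $L(u)$ by $L(u/L_0)/L_0$. We may therefore assume that $x_0=0$ and $\mu=L_0=1$. Then $\Lambda\ge1$ and $D(r)\le1-r$. Lemma 3.4(a) gives $b\le\frac12$.

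Put $\Phi(x)=F(x)-F(0)-F'(0)x$. By (i) and (ii),
$$\|\Phi'(x)\|\le1-D(\|x\|)<1\qquad\text{for }\|x\|<R_0.\tag{3.8}$$
As in [8, 11], we use the map $J$ of Lemma 2.1 to write (1.1) as $x^*=J(-\Phi(x^*))$ and (1.2) as
$$x_{n+1}=J\big(-\Phi(x_n)-\Phi'(x_n)(x_{n+1}-x_n)\big).\tag{3.9}$$
By (3.8) and the contraction principle, $x_{n+1}$ exists and is unique whenever $\|x_n\|<R_0$. For $n\ge1$ let
$$z_n=F(x_n)-F(x_{n-1})-F'(x_{n-1})(x_n-x_{n-1}),\qquad\rho_n=\|z_n\|.$$
Then
$$x_n=J\big(z_n-\Phi(x_n)\big).\tag{3.10}$$

We prove by induction that
$$\|x_n\|<R_0,\qquad\rho_n\le h(\|x_n\|),\qquad\rho_n\le\frac\beta4\Big(\frac9{16}\Big)^{n-1}.\tag{3.11}$$
By (3.8), $\rho_1\le e(0,\|x_1\|)$. So (3.11) holds for $n=1$, trivially if $x_1=0$, and by Lemma 3.4(b) with $r=0$ otherwise.

Assume (3.11) for some $n$. If $x_{n+1}=x_n$, then $\rho_{n+1}=0$ and the induction step is immediate. Otherwise write
$$x_n=ru,\qquad x_{n+1}=x_n+tv,\qquad\|u\|=\|v\|=1,\quad r\ge0,\quad t>0.$$
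By (i), the map $G(x)=(P'(x)-P'(0))v$ satisfies the hypothesis of Lemma 2.3. Define $\delta,E,S,\kappa$ as in Lemma 3.5. We have
$$\|G(x_n)\|=r\sqrt{1-\delta E}\le r-\tfrac12r\delta E.$$
Together with (ii), this gives $\|\Phi'(x_n)v\|\le1-D(r)-\frac12r\delta E$. Comparing (3.9) with (3.10), we get $t\le\rho_n+t\|\Phi'(x_n)v\|$. Hence
$$t\Big(D(r)+\tfrac12r\delta E\Big)\le\rho_n\le h(r)\le\tfrac12D(r)^2.\tag{3.12}$$
Since $D(r)\le\delta$ and $\rho_n\le\frac18$, it follows that
$$t(2+rE)\le\delta,\qquad t^2\le\frac{\rho_n^2}{D(r)^2}\le\frac{\rho_n}2\le\frac1{16}.\tag{3.13}$$
By Lemma 3.4(b), $\|x_{n+1}\|\le r+t<R_0$. This is the first assertion of (3.11) for $n+1$.

By (ii), the Taylor remainder of $\Psi$ for this step has norm at most
$$e_1:=\int_0^tL(r+s)(t-s)\,ds=e(r,t)-\frac{t^2}2.$$
By (3.13), Lemma 3.5 applies to the remainder of $P$. With $\Delta=\kappa rtS$, we obtain
$$\rho_{n+1}\le e_1+\tfrac12\big(t(1+rE)+\Delta\big)^2.\tag{3.14}$$

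We next bound $h(\|x_{n+1}\|)$ from below by the same quantity. By (3.12) and (3.13),
$$h(r+t)=e(r,t)+h(r)-tD(r)\ge e(r,t)+\tfrac12r\delta Et\ge e_1+\tfrac12t^2(1+rE)^2.$$
Lemma 3.4(a) then gives $D(r+t)\ge t(1+rE)$. Furthermore,
$$\|x_{n+1}\|^2=(r+t)^2-2rt\big(1-\langle u,v\rangle\big)\le(r+t)^2-rtS\le(r+t-\Delta)^2,$$
and $0\le\Delta\le r+t$. The function $h$ is decreasing, and $h''\ge1$ almost everywhere. Therefore
$$h(\|x_{n+1}\|)\ge h(r+t)+D(r+t)\Delta+\tfrac12\Delta^2\ge e_1+\tfrac12\big(t(1+rE)+\Delta\big)^2.$$
With (3.14), this proves the second assertion of (3.11).

For the third, Theorem 3.3 and $c_3<9/4$ bound the remainder of $P$ by $\frac98t^2$. By Lemma 3.4(b), (3.12) and (3.13),
$$\rho_{n+1}\le e(r,t)+\tfrac58t^2\le\tfrac14\rho_n+\tfrac5{16}\rho_n=\tfrac9{16}\rho_n.$$
The induction is complete.

By (3.11) and (3.13), $\|x_{n+1}-x_n\|\le\sqrt{\beta/8}\,(3/4)^{n-1}$ for $n\ge1$. Thus $\{x_n\}$ converges to some $x^*\in\overline U(0,R_0)$, and (3.7) holds. Passing to the limit in (3.10) shows that $x^*$ solves (1.1).

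Suppose that $y\ne x^*$ is another solution in $\overline U(0,R_0)$. The open segment between the two points lies in $U(0,R_0)$. So (3.8) gives
$$\|y-x^*\|\le\|\Phi(y)-\Phi(x^*)\|<\|y-x^*\|,$$
a contradiction.

Since $x_1=J(0)$, we have $\|x^*\|\le\beta+\|\Phi(x^*)\|\le\beta+e(0,\|x^*\|)$. This says that $h(\|x^*\|)\ge b-\beta$, which is the stated bound on $\|x^*\|$.

Finally, let $\beta<b$. Then $\|x^*\|<R_0$, so $\Phi'$ is Lipschitz near $x^*$ and $D(\|x_n\|)$ is bounded away from zero. By (3.8) and (3.9),
$$D(\|x_n\|)\,\|x_{n+1}-x^*\|\le\|\Phi(x^*)-\Phi(x_n)-\Phi'(x_n)(x^*-x_n)\|.$$
This gives Q-quadratic convergence. □

For cubic maps, the hypotheses reduce to one inequality on a sphere.

**Corollary 3.8.** *Let $F$ be a polynomial map of degree at most three, and let $\|x_1-x_0\|\le\beta$ with $\beta>0$. Suppose that*
$$\|F'(x)-F'(x_0)\|\le\mu\qquad\text{whenever }\|x-x_0\|=2\beta.\tag{3.15}$$
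*Then (1.2) is well defined and converges to the only solution of (1.1) in $\overline U(x_0,2\beta)$. In particular, this holds if $F'$ satisfies the center condition on $U(x_0,2\beta)$ with a constant $L_0$ such that $L_0\beta\le\frac12$.*

*Proof.* By Lemma 2.3, (3.15) implies hypothesis (i) for $P=F$ with the constant $1/(2\beta)$. Apply Theorem 3.7 with $\Psi=0$ and $L=0$. Then $R_0=2\beta$ and $b=\beta$. □

The next result shows the limits of these statements.

**Proposition 3.9.** *Let $H=\mathbb R$ and $x_0=0$.*

(a) *For any $L_0$, $L$, $R_0$ satisfying (3.2) and any $\beta>b$, there is a problem satisfying (i), (ii) and $|x_1|=\beta$ that has no solution in $\overline U(0,R_0)$.*

(b) *For quartic $F$, condition (3.15) does not imply that (1.2) is well defined, even if it holds on the whole ball.*

(c) *There are a polynomial $F$ of degree at most $49$ and a maximal monotone $T$ such that $\mu=1$, $|x_1|=\frac12$ and the center condition holds on $U(0,1)$ with $L_0=1$, but (1.2) cycles.*

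*Proof.* (a) We use the usual extremal example. Take $T=0$ and
$$P(x)=x-\beta-\tfrac12L_0x^2,\qquad\Psi(x)=-\int_0^xL(|u|)(x-u)\,du,$$
with $L$ extended by zero. Then $F<0$ on $[-R_0,0]$, and $F=b-\beta-h<0$ on $[0,R_0]$.

(b) Take $T=0$ and $F(x)=x^4-\frac32x^2+x-\frac12$. Then $\mu=1$ and $x_1=\beta=\frac12$. On $[-1,1]$ we have $|F'(x)-1|=|4x^3-3x|\le1$. However, $F'(x_1)=0$ and $F(x_1)=-\frac5{16}$.

(c) Consider the normalized Fejér kernel
$$k(\theta)=\Big(\frac{\sin24\theta}{48\sin(\theta/2)}\Big)^2.$$
It has degree $47$ and satisfies $\int_{-\pi}^\pi k=\pi/24$ and $\sum_{j=0}^{47}k(\theta-j\pi/24)=1$. Therefore
$$p(\cos\theta)=2k(\theta-7\pi/24)+2k(\theta+7\pi/24)$$
defines a polynomial $p$ of degree at most $47$ with $0\le p\le2$ on $[-1,1]$. It vanishes at $\xi=\cos(\pi/3)=\frac12$ and at $\zeta=\cos(\pi/4)$. Put $\ell=\zeta-\xi=(\sqrt2-1)/2$.

Since $\int_{\mathbb R}s^{-2}\sin^2s\,ds=\pi$, we have
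$$\int_{-\pi/24}^{\pi/24}k\ge\frac1{24}\int_{-\pi}^\pi\frac{\sin^2s}{s^2}\,ds\ge\frac{\pi-2/\pi}{24},\qquad\text{and hence}\qquad\int_{\pi/24}^\pi k\le\frac1{24\pi}.$$
Substitute $s=\cos\theta$. We have $\sin\theta\cos\theta\le\frac12$ everywhere, and $\sin\theta\cos\theta\ge\frac{\sqrt3}4$ on $[\pi/4,\pi/3]$. This gives
$$I_1:=\int_0^\xi sp(s)\,ds\le\frac1{24\pi}<0.014<\frac18-\frac\ell2,$$
$$I_2:=\int_\xi^\zeta sp(s)\,ds\ge\frac{\sqrt3}2\cdot\frac{\pi-2/\pi}{24}>0.09>\frac{\ell(1-\ell)}2.$$

Let $c=\frac18-\frac\ell2-I_1>0$. Let $T$ be the normal cone of $[\xi,\zeta]$, and put
$$F(x)=c-\tfrac12(1-x)^2+\int_0^xsp(s)\,ds.$$
Then $F'(x)=1+x(p(x)-1)$, so $\mu=1$ and the center condition holds with $L_0=1$. Wherever $F'(x_n)>0$, the point $x_{n+1}$ is the projection of $x_n-F(x_n)/F'(x_n)$ onto $[\xi,\zeta]$.

Since $-F(0)=\frac12-c<\xi$, we get $x_1=\xi$. Since $F(\xi)=-\ell/2$ and $F'(\xi)=\frac12$, we get $x_2=\zeta$. Finally,
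$$F(\zeta)=I_2-\tfrac12\ell^2>\ell\big(\tfrac12-\ell\big)=\ell F'(\zeta)>0,$$
so $x_3=\xi$. The iterates alternate between $\xi$ and $\zeta$. □

**Remark 3.10.**

(a) Theorem 3.7 cannot be obtained from (1.3) by a better choice of $L_1$. On $\mathbb R^2$, with $x_0=0$ and any constant vector $f$, consider
$$F(s,t)=\big(s-\tfrac12s^2,\ t-\tfrac13t^3\big)-f.$$
Corollary 3.8 applies to every $T$ for which $\|x_1\|\le\frac12$. On the other hand, every inscribed sphere average satisfies $L_1(u)\ge\max\{1,2u\}$ almost everywhere. The right-hand side of (1.3) equals $\max_r\{r-\int_0^rL_1(u)(r-u)\,du\}$. So (1.3) requires
$$\beta\le\tfrac{\sqrt3}4+\tfrac1{24}<0.475.$$
With the best constants $L_0=1$ and $L=2$ on the unit ball, (1.4) requires $\beta\le(3-\sqrt5)/2<0.382$.

(b) Any splitting $F=P+\Psi$ is allowed. The choice $P=0$ returns (1.3) for $L_1=L_0+L$. If $F$ is of class $C^4$ and $\|F^{(4)}\|\le\mu M$ on $U(x_0,R_0)$, one may take for $P$ the cubic Taylor polynomial at $x_0$, with $L(u)=Mu^2/2$. For $L_0$ as in (i), the criterion becomes
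$$\beta\le\tfrac12L_0R_0^2+\tfrac18MR_0^4,\qquad\text{where }L_0R_0+\tfrac16MR_0^3=1.$$

(c) Monotonicity was used only through Lemma 2.1. Theorem 3.7 therefore holds for any set-valued $T$ for which $J$ is single-valued on $H$ and Lipschitz with some constant $1/\mu$. For ordinary equations in Hilbert space, it applies whenever $F'(x_0)$ is invertible, with the hypotheses imposed on $F'(x_0)^{-1}F$.
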